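# Implicit bias of minibatch SGD in $L_2$-regularized linear DNNs: The batch size decides where the jumps stop

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jacot showed that SGD with weight decay $\lambda$ on a Deep Linear Network (DLN) can lower the rank of the learned matrix but never raise it. With one sample per step, these jumps continue down to rank one or less, whatever the target. We determine where they stop for minibatches of $b\ge d$ distinct samples, in Gaussian matrix sensing in dimension $d$. From any initialization, SGD almost surely ends at rank $O(b/d)$, and this order is optimal.

Suppose further that $b$ is at least the number of degrees of freedom of the rank $r$ target, and that the dataset is larger than a batch by a constant factor. This takes only $O(rd)$ measurements. Then just two outcomes are possible: SGD recovers the target up to $O(\lambda)$ and never leaves it, or it ends below rank $r$ and does not fit the training data. Recovery has positive probability from every initialization from which gradient flow fits the data. This includes rank-overestimating solutions that trap full-batch training, which we show exist.

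The proof rests on a landscape bound: every local minimum for $b$ measurements has rank $O(b/d)$. We prove an analogous bound for matrix completion.

## 1 Introduction

Small batches tend to give neural networks weights of lower rank [12] and a better test error [14]. DLNs $A_\theta=W_L\cdots W_1$ are the simplest fully-connected models in which one can hope to explain this. With weight decay and depth $L\ge3$, three things are known:

1. Weight decay acts on $A_\theta$ as a non-convex Schatten penalty [8].
2. The loss has local minima of several ranks. Those of too low a rank do not fit the data. Those of too high a rank can fit the data and still be wrong [23].
3. Stochastic Gradient Descent (SGD) jumps between these minima, and never towards a higher rank [23].

The third fact does not say that SGD learns the target. The jumps that remove the overestimating minima also remove the correct one if its rank exceeds one. Wang and Jacot [23] therefore suggest stopping at an intermediate time, and they leave open what SGD looks like at such times. Can the jumps eliminate every overestimating minimum and spare the true matrix?

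They can, once the batch size lies in the right range, and no early stopping is then needed.

### 1.1 Contributions

We study DLNs of any depth $L\geq3$, trained on $N$ Gaussian measurements by minibatch SGD with a constant learning rate and constant weight decay. No noise is added, and the initialization need not be small or balanced.

We first bound the rank of all local minima by a constant times the number of measurements per dimension. For matrix completion, the bound is a constant times the largest number of observed entries in a row or column. We also show that overestimating minima exist with $N=O(rd)$ Gaussian measurements.

We then prove that SGD almost surely ends at rank $O(b/d)$. In the long run the network thus has $O(b)$ effective parameters, whatever its width, the size of the dataset or the strength of the weight decay. Its training and test errors agree up to a relative error $O(\sqrt{b/N})$.

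Our main result is that, for batch sizes between the number of degrees of freedom of the target and a fixed fraction of $N$, the target is the only final state of SGD that fits the data. It is absorbing, and SGD can reach it from every overfitting solution. The lower end of this range is exact. We do not prove that recovery has probability close to one: SGD may instead underfit, which is visible on the training set.

### 1.2 Related Works

The closest work is [23]. From it we take the absorbing property of low-rank sets and the idea of forcing a jump with a rare run of samples. Galanti et al. [12] bound the approximate rank of general networks by $\tilde O(b/\eta\lambda)$, where $\eta$ is the learning rate. That bound diverges as $\eta\lambda\to0$ and does not improve with $d$. Stochastic collapse [6] and rank deficiency [22] describe related effects in continuous-time models.

Recovery in overparameterized matrix sensing is known from small initialization [15]. Stéphanovitch and Stromme [21] recently obtained it with high probability from essentially any initialization, for two layers and with label noise injected at every step. Their effective penalty is a convex weighted nuclear norm, so the minima studied here do not arise.

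McRae and Zhang [18] give sharp landscape guarantees for two layers with weight decay, assuming restricted isometry at the search rank. They also observe spurious minima at intermediate ranks numerically. Chen, Sun and Zhang [7] bound the error of certain low-rank critical points of Schatten penalties. Neither result limits the rank of the minima of a full-width network. The classical counting argument [20] gives rank $\sqrt{2b}$, which in our proof would require $N\gtrsim d^{3/2}r^{1/2}$.

Our tools include the end-to-end dynamics of DLNs [1, 2, 3] and accessible sets of randomly switched flows [4]. We also borrow three ideas: the growth of a new direction near a low-rank critical point [16], randomly projected second-order perturbations [19], and parity arguments for determinantal varieties [10].

## 2 Setup

The network is $A_\theta=W_L\cdots W_1\in\mathbb R^{d_{out}\times d_{in}}$ with $L\ge3$. After transposing if necessary, $d:=d_{in}\ge d_{out}$. All hidden widths are at least $d_{out}$.

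We write $\|\cdot\|$ for Euclidean and Frobenius norms. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, with singular vectors $u_a,v_a$. The matrices of rank $j$ form a manifold $\mathcal M_j$ of dimension
$$n_j=j(d_{in}+d_{out}-j).$$
Its tangent space at $A$ is $T_A$, with orthogonal projector $P_A$. The normal space $T_A^\perp$ consists of the matrices whose row and column spaces are orthogonal to those of $A$. The symbols $c,c_0,c_1,\dots$ denote absolute constants.

### 2.1 Matrix Sensing

Fix a target $A^*$ of rank $r\ge1$. We observe $y_i=\langle X_i,A^*\rangle$ for $i\le N$, where the $X_i$ have independent standard Gaussian entries. For a set $S$ of indices, and with $E=A^*-A$, put
$$C_S(A)=\frac1{2|S|}\sum_{i\in S}\langle X_i,E\rangle^2,\qquad G_S=-\nabla C_S(A)=\frac1{|S|}\sum_{i\in S}\langle X_i,E\rangle X_i .$$
The regularized loss is $\mathcal L_S(\theta)=C_S(A_\theta)+\frac\lambda2\|\theta\|^2$. We drop the subscript when $S$ is the whole dataset. The test error is $C_{\rm test}(A)=\frac12\|E\|^2$.

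### 2.2 Representation Cost

Let $p=2/L\le2/3$ and $\|A\|_p^p=\sum_as_a^p$. The least value of $\|\theta\|^2$ subject to $A_\theta=A$ is $L\|A\|_p^p$ [8]. It is attained by the *balanced* parameters, those with $W_{\ell+1}^TW_{\ell+1}=W_\ell W_\ell^T$ for all $\ell$. The loss in matrix space is therefore
$$F_S(A)=C_S(A)+\tfrac\lambda p\|A\|_p^p .$$

By a critical point or a local minimum $A$ of $F_S$ we mean one of its restriction to $\mathcal M_{\operatorname{Rank}A}$, which is smooth. Every local minimum of $\mathcal L_S$ gives a local minimum of $F_S$ [23]. The critical points are the solutions of
$$P_AG_S=\lambda D_A,\qquad D_A:=\sum_{a\le \operatorname{Rank}A}s_a^{p-1}u_av_a^T. \tag{1}$$

### 2.3 Stochastic Gradient Descent

A *batch* is a set of $b$ distinct indices. At each step, SGD draws a uniformly random batch $S_t$, independently of the past, and sets
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_{S_t}(\theta_t).$$

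**Remark 2.1.** It matters that the samples within a batch are distinct, as they are in practice. Otherwise a batch could consist of $b$ copies of one sample, and every trajectory of single-sample SGD would remain possible.

## 3 Main Results

We begin with the possible ranks of local minima, and then turn to the final state of SGD. Explicit probabilities refer to the measurements. Statements about $\theta_t$ refer to the random batches, with the measurements fixed.

### 3.1 $L_2$-regularized Loss Landscape

A matrix of rank $j$ has about $jd$ degrees of freedom. Our first theorem says that a local minimum cannot have many more degrees of freedom than there are measurements.

**Theorem 3.1.** *There is an absolute constant $c_0\geq1$ with the following properties.*

*(a) Fix a set $S$ of $b\ge d$ Gaussian measurements. With probability at least $1-3e^{-b}$, for all targets, all $L\ge3$ and all $\lambda>0$, every local minimum of $F_S$ has rank at most $c_0b/d$.*

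*(b) Consider any matrix completion problem with at most $\Delta\geq1$ observed entries in each row and column. For any twice continuously differentiable cost $C$ of the observed entries, all $L\ge3$ and all $\lambda>0$, every local minimum of $C+\frac\lambda p\|\cdot\|_p^p$ has rank at most $c_0\Delta$.*

For the full dataset, this leaves room for wrong minima of rank about $N/d$. Such minima do occur.

**Proposition 3.2.** *For every $r$ there are arbitrarily large dimensions and a sample size $N=O(rd)$, satisfying the hypotheses of Theorem 3.5 with $b=n_r$, for which the following holds almost surely. Some matrix $A'$ of rank at least $N/2d>r$ has $C(A')=0$. Given any neighborhood of $A'$, for all small $\lambda$ the loss $\mathcal L$ has a local minimum whose matrix lies in that neighborhood, and full-batch gradient flow started at a balanced factorization of $A'$ never leaves the neighborhood.*

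### 3.2 The Batch Size Bounds the Final Rank

If SGD draws the same batch for long enough, it approaches a critical point of the loss of that batch. Any rank lost on the way is lost for good. The bound of Theorem 3.1 for a single batch therefore applies to SGD on the whole dataset. From now on,
$$k=\lfloor c_0b/d\rfloor .$$

**Theorem 3.3.** *Let $d\le b<N$, and let $A^*$ have any rank. With probability at least $1-3e^{-b}$, the following holds for all but finitely many $\lambda>0$. For every $\theta_0$, every $\epsilon>0$ and all small enough $\eta$, almost surely*
$$s_{k+1}(A_{\theta_t})\le\epsilon\quad\text{for all large }t .$$

**Corollary 3.4.** *With probability at least $1-4e^{-b}$ and with the same quantifiers, almost surely for all large $t$,*
$$|C(A_{\theta_t})-C_{\rm test}(A_{\theta_t})|\le c\sqrt{b/N}\;C_{\rm test}(A_{\theta_t})+\epsilon .$$

### 3.3 The Jumps Stop at the True Matrix

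A network that always collapsed to zero would satisfy both of these statements. Our main result shows that the jumps do distinguish the true matrix from all other solutions.

**Theorem 3.5.** *There is an absolute constant $c_1$ with the following property. Suppose that*
$$n_r\le b\le N/c_1,\qquad N<d_{in}d_{out}.$$
*With probability at least $1-5e^{-b}$ there are $\kappa,\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, every $\theta_0$, every $\epsilon>0$ and all small enough $\eta$, one of the following occurs almost surely:*

- ***Recovery:*** *for all large $t$, $\ \|A_{\theta_t}-A^*\|\le\kappa\lambda+\epsilon$ and $s_{r+1}(A_{\theta_t})\le\epsilon$.*
- ***Underfitting:*** *for all large $t$, $\ s_r(A_{\theta_t})\le\epsilon$.*

*The outcome is settled after finitely many steps, and no later sequence of batches can change it.*

*If unregularized gradient flow from $\theta_0$ converges to a point of zero training error, then recovery has positive probability for all small enough $\lambda$, and then all small enough $\eta$.*

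The condition $N<d_{in}d_{out}$ only says that the problem is underdetermined. The last hypothesis is the one used in [23] to avoid underestimating minima. It holds at every factorization of every matrix that fits the data, including the matrix $A'$ of Proposition 3.2.

*Proof (sketch).* We treat the sequence of batches as a control.

(1) Since $b\ge n_r$, every batch determines $A^*$ locally among matrices of rank $r$. All batches then share a Lyapunov function near $A^*$, so SGD cannot leave.

(2) By Theorem 3.3 the rank falls to $k$ or less. The dataset is now large compared with the number of parameters. By choosing which samples enter the batch, one can push in any direction within $45^\circ$ of $A^*-A$.

(3) With this freedom, every matrix of rank between $r$ and $k$ can be steered to $A^*$. The difficulty is to pass the degenerate saddles of rank below $r$. Near such a saddle we freeze the large singular directions, turn the small ones towards the missing part of $A^*$, and let them grow.

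The full proof is in Appendix D. ∎

The training error tells the two outcomes apart. Matrices of rank below $r$ have training error at least $s_r(A^*)^2/4$, by (H1) in Appendix D, while recovery makes it $O((\lambda+\epsilon)^2)$. Under the last hypothesis of the theorem, and for small $\lambda$ and $\epsilon$, it follows that
$$\lim_{t\to\infty}\mathbb P\Big(\|A_{\theta_t}-A^*\|\le\kappa\lambda+\epsilon\ \Big|\ C(A_{\theta_t})\le\tfrac1{10}s_r(A^*)^2\Big)=1 .$$

Taking $b=n_r$ requires only $N=O(rd)$ measurements, with no dependence on the depth or the condition number. This is the order needed for identifiability [9]. Taking $r=\lfloor b/2d\rfloor$ shows that the order $b/d$ in Theorem 3.3 cannot be improved. Finally, the condition $b\ge n_r$ is exact.

**Proposition 3.6.** *If $b<n_r$, then almost surely there is $\rho>0$ with the following property. For every $\lambda>0$, every $\theta_0$ and all small enough $\eta$, almost surely $\|A_{\theta_t}-A^*\|>\rho$ for infinitely many $t$.*

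These results have three limitations. First, our lower bound on the probability of recovery is exponentially small in $1/\eta$, like the jump probability in [23]. Second, the thresholds on $\eta$ and $\lambda$ come from compactness arguments, and we give no useful bound on the waiting time. Third, for matrix completion we prove only the landscape bound. There a batch can miss a whole row, so step (1) fails.

## 4 Conclusion

For minibatch SGD on $L_2$-regularized DLNs, the one-way jumps continue at least until the number of effective parameters is of the order of the batch size. When a single batch pins down the target locally and the dataset is a constant factor larger, they remove every wrong solution that fits the data, and they cannot remove the right one. The main remaining question is whether, starting from an overestimating minimum, recovery is also more likely than underfitting.

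# Appendix

- Section A proves Theorem 3.1 and Proposition 3.2.
- Section B reduces SGD to a deterministic control problem.
- Section C proves Theorem 3.3 and Corollary 3.4.
- Section D proves Theorem 3.5.
- Section E proves Proposition 3.6.

## A Loss Landscape

We use two facts repeatedly.

**Fact A.1** [17]. For $p\le1$, we have $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$.

**Fact A.2.** Let $z$ range over a semialgebraic set of dimension less than $n$. Let $q(z,X)$ be a polynomial that is nonzero in $X$ for each such $z$. Then almost surely no $z$ satisfies $q(z,X_1)=\dots=q(z,X_n)=0$.

Indeed, the set of solutions $(z,X_1,\dots,X_n)$ has dimension less than $nd_{in}d_{out}$, so its projection onto the measurements is a null set.

### A.1 Proof of Theorem 3.1(a)

Let $h=\lceil c_3b/d\rceil$, where $c_3\ge4$ is chosen below, and let $n=hd\ge4b$. We show that local minima have rank at most $h+1\le(c_3+2)b/d$. We may assume $h+2\le d_{out}$.

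**Random matrix estimates.** For $y\in\mathbb R^S$ put $X(y)=\sum_{i\in S}y_iX_i$. This is a standard Gaussian matrix when $\|y\|=1$. With probability at least $1-2e^{-b}$, for all $y$ and all $M\in\mathbb R^{d_{out}\times h}$,
$$\|X(y)\|_{op}\le c_2\sqrt b\,\|y\|,\qquad \|M^TX(y)\|\le c_2\sqrt n\,\|M\|_{op}\|y\|. \tag{2}$$
The first bound follows from Gaussian tails and nets of three spheres of dimension at most $b$. For the second, take $\frac14$-nets of the two unit balls, of sizes at most $9^n$ and $9^b$. At each pair of net points, $\|M^TX(y)\|^2$ is dominated by a $\chi^2_n$ variable.

For $U\in\mathbb R^{d_{out}\times h}$ with orthonormal columns, let $\Psi_Uy=U^TX(y)$. We claim that for a small absolute constant $\gamma$, outside a further event of probability $e^{-n}$, *every $\Psi_U$ has at most one singular value less than or equal to $\gamma\sqrt n$.*

If the claim fails, there are $U$ and orthonormal $y,y'$ with $\|\Psi_Uy\|,\|\Psi_Uy'\|\le\gamma\sqrt n$. Take $\gamma$-nets, in operator norm, of the frames $U$ and of the frames $(y,y')$. Together they have at most $(3/\gamma)^{n+2b}\le(3/\gamma)^{3n/2}$ points. By (2), some net point satisfies
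$$\|\Psi_Uy\|^2+\|\Psi_Uy'\|^2\le2tn,\qquad t=(1+2c_2)^2\gamma^2.$$
At a fixed net point the left side is $\chi^2_{2n}$, and $\mathbb P(\chi^2_{2n}\le2tn)\le(tn)^n/n!\le(et)^n$. The union bound is $\big(3^{3/2}e(1+2c_2)^2\gamma^{1/2}\big)^n$, which is at most $e^{-n}$ for small $\gamma$. Neither $c_2$ nor $\gamma$ depends on $c_3$.

**A descent direction.** Let $A$ have rank at least $h+2$, and let $U=(u_1,\dots,u_h)$. For a unit vector $\alpha\in\mathbb R^2$, let $z\in\mathbb R^S$ be the vector of measurements of
$$\alpha_1u_{h+1}v_{h+1}^T+\alpha_2u_{h+2}v_{h+2}^T .$$
By (2), $\|z\|^2\le2c_2^2b$. Choose $\alpha$ so that $z$ is orthogonal to the least singular direction of $\Psi_U$. By the claim, there is $\Xi\in\mathbb R^{h\times d}$ with $\Psi_U^*\Xi=-z$ and
$$\|\Xi\|^2\le\frac{2c_2^2b}{\gamma^2n}<\frac13,$$
provided $c_3>6c_2^2/\gamma^2$. Note that $\Psi_U^*\Xi$ is the vector of measurements of $U\Xi$.

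Let $\xi_1,\dots,\xi_h$ be the rows of $\Xi$. Let $\xi_{h+i}=\alpha_iv_{h+i}$ for $i=1,2$, and let all other $\xi_a$ be zero. For small $t$, the matrix $A_t=\sum_au_a(s_av_a+t\xi_a)^T$ has the same rank and the same measurements as $A$. By Fact A.1,
$$\|A_t\|_p^p\le\phi(t):=\sum_{a\le\operatorname{Rank}A}\|s_av_a+t\xi_a\|^p,$$
with equality at $t=0$. Since $1-p\ge\frac13$ and the $s_a$ are non-increasing,
$$\frac{\phi''(0)}p\le\sum_{a\le h}s_a^{p-2}\|\xi_a\|^2-(1-p)\sum_{i=1}^2s_{h+i}^{p-2}\alpha_i^2\le s_h^{p-2}\Big(\|\Xi\|^2-\frac13\Big)<0 .$$
So $A$ is not a local minimum. ∎

### A.2 Proof of Theorem 3.1(b)

Let $I$ be the set of observed entries, and let $A$ be a local minimum of rank $j\ge m:=6\Delta$. The matrix $G=-\nabla C(A)$ is supported on $I$. By (1), the numbers $g_a=\lambda s_a^{p-1}$ satisfy $g_1\le\dots\le g_j\le\|G\|_{op}$.

**Step 1: the singular values $s_m,\dots,s_j$ are comparable.** Write $A=\sum_ax_az_a^T$ with $x_a=\sqrt{s_a}u_a$ and $z_a=\sqrt{s_a}v_a$. Let $B=(x_1,\dots,x_m)$ and $B'=(z_1,\dots,z_m)$. For a row index $i$, let $\Pi_i$ be the orthogonal projector of $\mathbb R^m$ onto the span of the rows $B'_l$ with $(i,l)\in I$. For a column index $l$, let $\Pi'_l$ project onto the span of the rows $B_i$ with $(i,l)\in I$. All these projectors have rank at most $\Delta$.

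Let $\alpha,\beta$ be top singular vectors of $G$, and let $w\in\mathbb R^m$ be a unit vector. Add $t\alpha_i(1-\Pi_i)w$ to each row $B_i$, and add $t\beta_l(1-\Pi_l')w$ to each row $B'_l$. An observed entry $(i,l)$ then changes by exactly
$$t^2\alpha_i\beta_l\,w^T(1-\Pi_i)(1-\Pi'_l)w .$$
By Fact A.1, the penalty is at most $\frac\lambda p\sum_a\big(\frac12\|x_a\|^2+\frac12\|z_a\|^2\big)^p$, with equality at $t=0$. By concavity of $x\mapsto x^p$, it increases by at most $g_mt^2$ plus a term linear in $t$. Averaging over $\pm t$ and using local minimality gives
$$\sum_{i,l}G_{il}\alpha_i\beta_l\,w^T(1-\Pi_i)(1-\Pi'_l)w\le g_m .$$
Summing over an orthonormal basis of vectors $w$ gives
$$\sum_{i,l}G_{il}\alpha_i\beta_l\big(m-\operatorname{Tr}\Pi_i-\operatorname{Tr}\Pi'_l+\langle\Pi_i,\Pi'_l\rangle\big)\le mg_m .$$
The first term contributes $m\|G\|_{op}$. Each of the other three contributes at most $\Delta\|G\|_{op}$ in absolute value. For the last one, apply the operator norm bound to the vector-valued families $(\alpha_i\Pi_i)_i$ and $(\beta_l\Pi'_l)_l$, whose squared norms are at most $\Delta$. Hence $g_j\le\|G\|_{op}\le2g_m$, and so $s_m\le2^{1/(1-p)}s_j\le8s_j$.

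**Step 2: there are few of them.** Let $U\Sigma V^T$ be the part of the singular value decomposition with indices $m,\dots,j$, and let $n=j-m+1$. For $\Xi\in\mathbb R^{n\times d}$ define the quadratic form
$$q(\Xi)=\frac1p\frac{d^2}{dt^2}\Big|_{t=0}\|\Sigma V^T+t\Xi\|_p^p .$$
If $U\Xi$ vanishes on $I$, then $q(\Xi)\ge0$, by local minimality along $A+tU\Xi$ and Fact A.1. This property is unchanged by rescaling $\Sigma$, so assume that its diagonal entries lie in $[1,8]$.

We use the standard formula for the second derivative of a trace function. At a diagonal matrix with entries $z_a$, the second derivative of $\operatorname{Tr}\varphi$ in a symmetric direction $M$ is $\sum_{a,a'}\varphi'[z_a,z_{a'}]M_{aa'}^2$, where the brackets denote divided differences.

Apply it first to the Gram matrix of $\Sigma V^T+t\Xi$ with $\varphi(z)=z^{p/2}$. Since $|\varphi'|,|\varphi''|\le p/2$ on $[1,\infty)$, we get $|q(\Xi)|\le129\|\Xi\|^2$. Apply it next to $\Sigma+tM$, with $M$ symmetric and $\varphi(z)=z^p$. This gives
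$$q(MV^T)\le-(1-p)8^{p-2}\|M\|^2\le-\|M\|^2/192 .$$

For each column $l$, let $\Pi''_l$ project $\mathbb R^n$ onto the span of the rows $U_i$ with $(i,l)\in I$. Let $\Xi'$ be obtained by applying $\Pi''_l$ to the $l$-th column of $MV^T$, for every $l$. Then $U(MV^T-\Xi')$ vanishes on $I$.

Take $M$ symmetric Gaussian, with variance $1$ off the diagonal and $2$ on it. Then $\mathbb E\|M\|^2=n(n+1)$, and $Mv$ has covariance $\|v\|^2\mathrm{Id}+vv^T$. Hence $\mathbb E\|\Xi'\|^2\le(\Delta+1)n$. So some $M\ne0$ satisfies $\|\Xi'\|\le\gamma\|M\|$, where $\gamma^2=(\Delta+1)/(n+1)$. For this $M$,
$$0\le q(MV^T-\Xi')\le\Big(-\frac1{192}+129(2\gamma+\gamma^2)\Big)\|M\|^2 .$$
Thus $\gamma$ is bounded below by an absolute constant, and $j=n+m-1\le c_0\Delta$. ∎

### A.3 Proof of Proposition 3.2

Choose $j=2^t+1$ with $2c_1r\le j=O(r)$. For any $t'\ge t+3$, put
$$a=2^{t'}+2^t,\qquad d_{out}=a+j,\qquad d_{in}=2a+j,\qquad N=n_j .$$
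Then $c_1n_r\le N<d_{in}d_{out}$ and $jd\le N\le2jd$.

The variety of complex $(a+m)\times(2a+m)$ matrices of rank at most $m$ has degree [11, §14.4]
$$\delta_m=\prod_{i=0}^{m-1}\frac{(3a+i)!\;i!}{(a+i)!\,(2a+i)!}.$$
Let $\omega(n)$ be the number of ones in the binary expansion of $n$. By Legendre's formula, the $i$-th factor has 2-adic valuation
$$\omega(a+i)+\omega(2a+i)-\omega(3a+i)-\omega(i).$$
This is $0$ for $i<2^t$, and it is $2+3-3-1=1$ for $i=2^t$. So $\delta_j$ is even and $\delta_{j-r}$ is odd.

Let $\mathcal V$ be the variety with $m=j$. By the Schur complement formula, near $A^*$ it is the product of a smooth factor and the cone with $m=j-r$. Its multiplicity at $A^*$ is therefore $\delta_{j-r}$.

The complex solutions of the measurement equations form a generic affine space through $A^*$, of codimension $N=\dim\mathcal V$. Almost surely its direction meets the cone $\mathcal V$, and the tangent cone of $\mathcal V$ at $A^*$, only at zero. Its intersection with $\mathcal V$ thus has no points at infinity and is finite, and the intersection multiplicity at $A^*$ is $\delta_{j-r}$ [11, §12.4].

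By Bézout's theorem, the other intersection points have odd total multiplicity. Non-real points come in conjugate pairs of equal multiplicity, so there is a real solution $A'\ne A^*$. It has rank exactly $j$, by Fact A.2 and $n_{j-1}<N$.

Thus $A'$ is an isolated zero of $C$ on $\mathcal M_j$. On the boundary of a small ball around $A'$ in $\mathcal M_j$, the cost $C$ has a positive minimum. For small $\lambda$ this minimum exceeds $F(A')=O(\lambda)$, so $F$ has a local minimum inside the ball. This is also a local minimum among matrices of all ranks, because a small extra part $Z$ costs $\frac\lambda p\|Z\|_p^p$ and gains only $O(\|Z\|)$. Since $\mathcal L(\theta)\ge F(A_\theta)$, its balanced factorizations are local minima of $\mathcal L$.

Finally, balanced gradient flow preserves the rank and does not increase $F$ (Section B). Started at $A'$, it cannot leave the ball. ∎

## B Preliminaries of Proofs

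### B.1 Switched Flows

A *switched flow* is a solution of $\dot\theta=-\nabla\mathcal L_{S(\tau)}(\theta)$, where the *signal* $S(\tau)$ is a piecewise constant choice of batch. In this subsection we allow $\lambda=0$. With $\bar y=\max_i|y_i|$, homogeneity gives
$$\tfrac d{d\tau}\|\theta\|^2=2L\langle G_S,A_\theta\rangle-2\lambda\|\theta\|^2\le\tfrac12L\bar y^2-2\lambda\|\theta\|^2, \tag{3}$$
so solutions exist for all times. The matrices $W_{\ell+1}^TW_{\ell+1}-W_\ell W_\ell^T$ are multiplied by $e^{-2\lambda\tau}$. From a balanced start, $A=A_\theta$ satisfies [1]
$$\dot A=V_S(A):=K_A(G_S-\lambda D_A),\qquad K_A(M)=\sum_{\ell=1}^L(AA^T)^{\frac{L-\ell}L}M(A^TA)^{\frac{\ell-1}L}, \tag{4}$$
where zeroth powers are identity matrices.

In the singular bases of $A$, the operator $K_A$ acts entrywise. It is self-adjoint, positive definite on $T_A$ and zero on $T_A^\perp$, and it satisfies $K_A(D_A)=LA$. Hence $V_S$ vanishes at the critical points of $F_S$ and strictly decreases $F_S$ elsewhere. For almost all times, the singular values satisfy [2]
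$$\dot s_a=Ls_a\big(s_a^{1-p}\,u_a^TG_Sv_a-\lambda\big). \tag{5}$$

By (5), the rank is constant along a solution. Since $V_S$ is smooth on each $\mathcal M_j$, the solution depends only on $A(0)$ and the signal, and not on the factorization. On bounded time intervals it is continuous in $(A(0),\lambda)$, uniformly over signals, even across ranks. To see this, lift a convergent sequence of matrices to balanced parameters, extract a convergent subsequence, and apply Grönwall's inequality in parameter space.

Let $\mathcal R(A)$ be the closure of the set of points visited by solutions of (4) started at $A$. We call its elements *reachable* from $A$. By continuity, reachability is transitive. It never increases the rank.

**Lemma B.1.** *Let $\mathcal C_A\subset T_A$ be the convex cone spanned by the vectors $V_S(A)$.*

*(i) If $\lambda>0$, then $F$ and each $F_S$ attain their minimum over $\mathcal R(A)$, and every such minimizer is a critical point of the function minimized.*

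*(ii) If a $C^1$ path in $\mathcal M_j$, on a compact time interval, always has its velocity in the interior of the cone, then its endpoint is reachable from its starting point.*

*(iii) If $\mathcal C_A=T_A$, then $\mathcal R(A)$ contains a neighborhood of $A$ in $\mathcal M_{\operatorname{Rank}A}$.*

*Proof.* A solution of $\dot A=\sum_Sw_S(\tau)V_S(A)$ with continuous weights $w_S\ge0$ is a limit of switched flows: cycle quickly through the batches, giving each a time proportional to its weight. Equal weights give the full-batch flow. The losses are continuous and coercive, and their flows strictly decrease them away from critical points. This proves (i).

In (ii), the $V_S$ span $T_A$ and the velocity is a combination of them with strictly positive weights. Such weights can be chosen continuously, first locally and then globally by a partition of unity. For (iii), the condition $\mathcal C_A=T_A$ is open in the manifold, so (ii) applies to all short paths. ∎

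Parts (ii) and (iii) hold for any finite family of smooth vector fields on a manifold, with the same proof.

### B.2 From Switched Flows to SGD

Fix $\lambda>0$ and $\theta_0$, and let $R^2=\max(\|\theta_0\|^2,L\bar y^2/\lambda)$. By (3), the ball of radius $R$ is invariant under switched flows. For small $\eta$ it is also invariant under SGD, because
$$\|\theta_{t+1}\|^2\le(1-2\eta\lambda)\|\theta_t\|^2+\tfrac12\eta L\bar y^2+O(\eta^2).$$
So $A_{\theta_t}$ stays in the compact set $\Omega=\{A:L\|A\|_p^p\le R^2\}$, which is invariant under (4).

**Lemma B.2.** *Given $T,\delta>0$, there is $T_0$ such that the following holds for all small $\eta$, all $t\ge T_0/\eta$ and all sequences of batches. Let $A(\cdot)$ solve (4) from $A_{\theta_t}$, using each of $S_t,S_{t+1},\dots$ for a time $\eta$. Then $\|A_{\theta_{t+n}}-A(\eta n)\|\le\delta$ for $0\le n\le T/\eta$.*

*Proof.* SGD is the Euler scheme of the corresponding switched flow. On a bounded time interval its error is $O(\eta)$, uniformly over batches and over starting points in the ball. Apply this to the $\lceil T_0/\eta\rceil$ steps before $t$. The imbalance of $\theta_t$ is then at most $2R^2e^{-2\lambda T_0}+O(\eta)$.

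By compactness, if $T_0$ is large and then $\eta$ is small, $\theta_t$ is as close as we wish to a balanced point of the ball. Now apply the Euler estimate after time $t$, together with the continuity established in B.1. ∎

Call a compact set $\Lambda\subset\Omega$ a *trap* if there is $\delta>0$ such that $\operatorname{dist}(A(\tau),\Lambda)\to0$ as $\tau\to\infty$, uniformly over all signals and all starting points of $\Omega$ within $\delta$ of $\Lambda$. Given $\epsilon>0$, say that SGD is *captured* by $\Lambda$ if, from some time on, it stays within $\epsilon$ of $\Lambda$ whatever batches are drawn.

**Lemma B.3.** *Fix finitely many traps and $\epsilon>0$. For all small $\eta$:*

*(i) If from every point of $\Omega$ some point of one of the traps is reachable, then SGD is almost surely captured by one of them.*

*(ii) Let $\bar\theta$ be a limit point of the gradient flow of $\mathcal L$ from $\theta_0$. If a trap meets $\mathcal R(A_{\bar\theta})$, then it captures SGD with positive probability.*

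*Proof.* Take a common $\delta$ for the traps, and assume $\epsilon\le\delta$. Choose $T$ so that solutions starting within $\delta$ of a trap are within $\epsilon/2$ of it after time $T$. Let $J=\lceil T/\eta\rceil$.

By Lemma B.2, if SGD is within $\delta$ of a trap at a time $t\ge T_0/\eta$, then it is within $\epsilon$ of that trap at all times in $[t+J,t+2J]$. Repeating the argument from $t+J$ shows that it is captured. It remains to get within $\delta$ of a trap.

(i) By compactness and continuity, there are finitely many signals, of duration at most some $T'$, such that from each point of $\Omega$ one of them leads to within $\delta/3$ of a trap. Rounding their switching times to multiples of $\eta$ moves the endpoints by $O(\eta)$. By Lemma B.2, at every late enough time, SGD has conditional probability at least $\binom Nb^{-\lceil T'/\eta\rceil}$ of getting within $\delta$ of a trap in the next $\lceil T'/\eta\rceil$ steps. So this happens almost surely.

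(ii) The point $\bar\theta$ is balanced, and the full-batch flow is a limit of switched flows on bounded intervals. So some switched flow from $\theta_0$, of duration more than $T_0$, ends within $\delta/2$ of the trap. For small $\eta$, SGD draws the rounded signal with positive probability and then ends within $\delta$ of the trap. ∎

The next lemma is the one-way property of [23], in the form we need.

**Lemma B.4.** *Each set $\Omega_j=\{A\in\Omega:\operatorname{Rank}A\le j\}$ is a trap.*

*Proof.* Choose $\delta$ so that $\delta^{1-p}\|G_S\|_{op}\le\lambda/2$ on $\Omega$ for all batches. By (5), every singular value below $\delta$ satisfies $\dot s_a\le-\lambda s_a$. ∎

## C Proof of Theorem 3.3

The flow of one batch may end at a saddle of high rank. We show that exchanging a single sample is enough to leave it. Let $S=\{1,\dots,b\}$ and $S'=\{2,\dots,b+1\}$.

**Lemma C.1.** *Almost surely, for all but finitely many $\lambda>0$ and for all $A_0$, every minimizer of $F_S$ over $\mathcal R(A_0)$ is a local minimum of $F_S$.*

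*Proof.* The case of rank zero is trivial. Fix $\lambda$ and a rank $j\ge1$.

**Critical points are nondegenerate.** At a solution of (1) we have $G_S\ne0$, so $\rho_i:=\langle X_i,E\rangle\ne0$ for some $i\in S$. The derivative of the map $X_i\mapsto\langle X_i,E\rangle X_i$ is
$$M\mapsto\rho_iM+\langle M,E\rangle X_i .$$
Its eigenvalues are $\rho_i$ and $2\rho_i$, so it is invertible. Hence $P_AG_S-\lambda D_A$, as a function of $A$ and of the measurements, is transverse to the zero section of the tangent bundle. By parametric transversality, for almost all $X_1,\dots,X_b$ the critical points of $F_S$ on $\mathcal M_j$ are nondegenerate. In particular there are countably many of them.

**The new sample excites an unstable direction.** Let $\mathcal H$ be the Hessian of $F_S$ at a critical point $A$. The operator $K_A\mathcal H$ is self-adjoint for the inner product $\langle\cdot,K_A^{-1}\cdot\rangle$ on $T_A$. Let $w_a$ be an orthonormal basis of eigenvectors, with eigenvalues $\mu_a$. If $A$ is not a local minimum, some $\mu_a$ is negative. The coordinates of $V_{S'}(A)=K_A(G_{S'}-G_S)$ in this basis are
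$$\gamma_a=\tfrac1b\big(\langle X_{b+1},E\rangle\langle X_{b+1},w_a\rangle-\langle X_1,E\rangle\langle X_1,w_a\rangle\big).$$
Given $X_1,\dots,X_b$, these are countably many non-constant polynomials in $X_{b+1}$, since $E\ne0$. Almost surely none of them vanishes.

Starting from $A$, follow $S'$ for a time $t$ and then $S$ for a time $T$. As $t\to0$ with $T$ fixed, $F_S$ changes by
$$\frac{t^2}2\sum_a\mu_a\gamma_a^2e^{-2\mu_aT}+o(t^2).$$
If some $\mu_a<0$ has $\gamma_a\neq0$, this is negative for large $T$ and then small $t$. In that case $A$ does not minimize $F_S$ over any reachable set. With Lemma B.1(i), this proves the claim for fixed $\lambda$.

**All but finitely many $\lambda$.** The argument can fail only if some critical point is degenerate, or has a nonzero unstable space orthogonal to $G_{S'}-G_S$. Since $p$ is rational, this condition is semialgebraic in the measurements and $\lambda$. By Fubini's theorem, almost surely the set of failing $\lambda$ is null. A null semialgebraic subset of $\mathbb R$ is finite. ∎

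*Proof of Theorem 3.3.* By Lemma C.1 and Theorem 3.1(a), a point of $\Omega_k$ is reachable from every point of $\Omega$. Apply Lemmas B.4 and B.3(i). ∎

*Proof of Corollary 3.4.* Let $B$ be the difference between $A^*$ and its best approximation of rank at most $k$. If $\operatorname{Rank}A\le k$, then $E=B+M$ with $\operatorname{Rank}M\le2k$. By the Eckart–Young theorem $\|B\|\le\|E\|$, and so $\|M\|\le2\|E\|$.

The unit matrices of rank at most $2k$ have nets of any fixed precision of size $e^{O(kd)}=e^{O(b)}$ [5]. Bernstein's inequality and the usual net argument give, with probability at least $1-e^{-b}$,
$$\Big|\frac1N\sum_i\langle X_i,M_1\rangle\langle X_i,M_2\rangle-\langle M_1,M_2\rangle\Big|\le c\sqrt{b/N}\,\|M_1\|\|M_2\|$$
whenever each of $M_1,M_2$ equals $B$ or has rank at most $2k$. Expanding $E=B+M$ proves the bound on $\Omega_k$, without the term $\epsilon$. Theorem 3.3 and uniform continuity on $\Omega$ finish the proof. ∎

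## D Proof of Theorem 3.5

Since $b\ge n_r\ge rd$, we have $r\le k$. For $c_1\geq c_0$ we also have $k<d_{out}\le d$. In this section, implied constants may depend on the data and on $L$, but not on $\lambda$.

### D.1 Properties of the Measurements

We work on the events of Theorem 3.1(a) and Lemma C.1, and we take $\lambda$ smaller than all the exceptional values. If $c_1$ is large enough, the following four properties hold outside a further event of probability $2e^{-b}$.

**(H1)** If $\operatorname{Rank}M\le2k$, then $\frac12\|M\|^2\le\frac1N\sum_i\langle X_i,M\rangle^2\le\frac32\|M\|^2$.

**(H2)** If $M,M'$ are nonzero, have rank at most $2k$ and make an angle of at most $3\pi/4$, then $\langle X_i,M\rangle\langle X_i,M'\rangle>0$ for at least $b$ indices $i$.

**(H3)** If $M,M'$ are nonzero and have rank at most $2k$, then the $N$ products $\langle X_i,M\rangle\langle X_i,M'\rangle$ are not all equal.

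**(H4)** For every batch $S$, the Hessian of $C_S$ is positive definite on $T_{A^*}$, and $C_S>0$ on all matrices of rank below $r$.

Property (H1) is the restricted isometry property [5], which applies because $kd\le c_0b\le c_0N/c_1$.

In (H2), each product is positive with probability $1-\text{angle}/\pi\ge\frac14$. After factorizing $M$ and $M'$, this event is given by the sign of a polynomial of degree four in at most $8kd$ parameters. These events therefore form a class of VC dimension $O(kd)=O(b)$, with absolute constants [13]. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-b}$ all empirical frequencies are within $\frac18$ of their means. This gives at least $N/8\ge b$ indices.

Properties (H3) and (H4) hold almost surely by Fact A.2. The relevant dimensions are at most $8kd+1<N$, $n_r-1<b$ and $n_{r-1}<b$.

### D.2 The True Matrix is Absorbing

Let $\Lambda^*=\{A\in\mathcal M_r:\|A-A^*\|\le\kappa\lambda\}$. For small $\lambda$ this is a compact subset of $\Omega$.

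**Lemma D.1.** *There are $\kappa,\rho>0$ such that, for all small $\lambda$:*

*(i) $\Lambda^*$ is a trap;*

*(ii) a point of $\Lambda^*$ is reachable from every matrix of rank at most $k$ within $\rho$ of $A^*$.*

*Proof.* (i) Let $x=P_{A^*}(A-A^*)$ and $z=s_{r+1}(A)$. Since $\mathcal M_r$ is smooth, near $A^*$ we have $A-A^*=x+O(\|x\|^2+z)$. The operator $K_A$ is continuous in $A$. Writing $\mathcal H_S$ for the Hessian of $C_S$, equation (4) gives, as $A\to A^*$,
$$\dot x=-K_{A^*}\mathcal H_Sx+o(1)\|x\|+O(z+\lambda).$$
Put $\Phi=\langle x,K_{A^*}^{-1}x\rangle$, a function that does not depend on the batch. By (H4) there are $\mu,\beta>0$ such that, on a fixed neighborhood of $A^*$ and for every batch,
$$\dot\Phi=-2\langle x,\mathcal H_Sx\rangle+o(1)\|x\|^2+O\big((z+\lambda)\|x\|\big)\le-\mu\Phi+\beta(z^2+\lambda^2).$$

Start within $\delta$ of $\Lambda^*$, where $\delta\le\lambda$ is as in Lemma B.4. Then $z\le\lambda e^{-\lambda\tau}$ and $\Phi$ remains $O(\lambda^2)$. For small $\lambda$ the solution therefore stays in the neighborhood. After a time that is uniform over signals and starting points, $\Phi\le3\beta\lambda^2/\mu$. Since $z\to0$, the distance to $\Lambda^*$ tends to zero uniformly, provided $\kappa$ is large enough in terms of $\beta/\mu$ and $K_{A^*}$.

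(ii) Let $A$ minimize $F$ over the reachable set. It is critical and has rank at most $k$. By (H1),
$$\tfrac14\|E\|^2\le F(A)\le\tfrac34\rho^2+O(\lambda),$$
so $A$ is close to $A^*$. Write $A=H+Z$, where $H$ is the best rank $r$ approximation of $A$. By (1), $G=\lambda D_H+G'$ with $G'\in T_H^\perp$ and $\langle G',Z\rangle=\lambda\|Z\|_p^p\ge0$.

Both $H$ and $A^*$ lie on $\mathcal M_r$, so the component of $A^*-H$ in $T_H^\perp$ is $O(\|E\|^2)$. Also $\|G'\|\le\|G\|=O(\|E\|)$. Hence
$$\tfrac12\|E\|^2\le\langle G,E\rangle\le\lambda\langle D_H,E\rangle+\langle G',A^*-H\rangle=O(\lambda\|E\|+\|E\|^3).$$
For small $\rho$ and $\lambda$ this gives $\|E\|=O(\lambda)$, and therefore $\|G\|=O(\lambda)$.

If $Z\ne0$, then (1) gives $\lambda s_{r+1}^{p-1}\le\|G\|=O(\lambda)$. So $s_{r+1}$ is bounded below, which contradicts $s_{r+1}\le\|E\|=O(\lambda)$. Thus $A\in\Lambda^*$ if $\kappa$ is large enough. ∎

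### D.3 Steering to the True Matrix

In the next three lemmas $\lambda=0$, so that $V_S(A)=K_A(G_S)$.

**Lemma D.2.** *Let $A\ne A^*$ have rank at most $k$. If $B\neq0$ makes an angle of at most $\pi/4$ with $E$, then $K_A(B)$ lies in the interior of $\mathcal C_A$.*

*Proof.* Otherwise, separation gives a nonzero $M_0\in T_A$ such that $M=K_A(M_0)$ satisfies
$$\langle M,G_S\rangle\le0\le\langle M,B\rangle\quad\text{for all batches }S.$$
The matrix $M$ is nonzero and lies in $T_A$, so it has rank at most $2k$. Its angle with $E$ is at most $\pi/2+\pi/4$. By (H2), there is a batch $S$ on which all the products $\langle X_i,M\rangle\langle X_i,E\rangle$ are positive. Then $\langle M,G_S\rangle>0$, a contradiction. ∎

The next lemma describes the small singular directions near a saddle. Fix a nonzero $m_1\times m_2$ matrix $Y$ and an integer $1\le m<m_2$. Let $\mathcal B$ consist of $Y$ and of the matrices $Y\pm\frac14\|Y\|M$, where $M$ runs over an orthonormal basis. Consider the system
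$$\dot Z=K_Z(B),\qquad B(\tau)\in\mathcal B\text{ piecewise constant}. \tag{6}$$

**Lemma D.3.** *There are $\gamma,\Gamma>0$ with the following property. For every $Z_0\ne0$ of rank at most $m$ and every $\beta\ge\Gamma\|Z_0\|_p$, some solution of (6) from $Z_0$ stays in $\{\|Z\|_p\le\beta\}$ and ends at a point with $\langle Y,Z\rangle\ge\gamma\beta$.*

*Proof.* Since $K_Z$ is homogeneous in $Z$, normalizing and changing time gives the system
$$\dot Z=K_Z(B)-L\langle B,Z\rangle Z$$
on the compact set $\mathcal Z=\{\|Z\|_p=1,\ \operatorname{Rank}Z\le m\}$. In the new time, the logarithm of the original quasi-norm changes at the bounded rate $L\langle B,Z\rangle$. The normalized system lifts to the polynomial flow $\dot\theta=\nabla_\theta\langle B,Z_\theta\rangle-\langle B,Z_\theta\rangle\theta$ on balanced parameters. As in B.1, its solutions are therefore continuous in the starting point.

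Let $f(Z)=\langle Y,Z\rangle$ on $\mathcal Z$. Recall that $K_Z(D_Z)=LZ$ and $\langle D_Z,Z\rangle=1$. Under the control $B=Y$ we get
$$\dot Z=K_Z(Y-fD_Z),\qquad\dot f=\langle Y-fD_Z,K_Z(Y-fD_Z)\rangle\ge0. \tag{7}$$

Let $Z$ maximize $f$ over the closed reachable set of some starting point. By (7),
$$Y=fD_Z+Y'\quad\text{with }Y'\in T_Z^\perp.$$
The linear map $B\mapsto K_Z(B)-\langle D_Z,K_Z(B)\rangle Z$ gives the velocity at $Z$. It vanishes at $Y$, and it maps onto the tangent space of the manifold $\mathcal Z\cap\mathcal M_{\operatorname{Rank}Z}$. The available velocities thus span this space as a cone. By Lemma B.1(iii), $Z$ is a local maximum of $f$ on that manifold.

Suppose $f<0$. Since $m<m_2$, we can rotate $v_1$ by a small angle $\phi$ towards a unit vector orthogonal to the row space of $Z$. This changes $f$ by $fs_1^p(\cos\phi-1)>0$, a contradiction.

Suppose $f=0$. Then $Y=Y'$. Rotating both $u_1$ and $v_1$ by $\phi$ towards top singular vectors of $Y$ changes $f$ by $s_1\|Y\|_{op}\sin^2\phi>0$, again a contradiction.

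So $f>0$, and $fs_1^{p-1}$ is a nonzero singular value of $Y$. Since $s_1\ge m^{-1/p}$, it follows that $f\ge2\gamma$ for some $\gamma>0$ depending only on $Y$, $m$ and $p$.

By compactness, finitely many signals suffice to bring every point of $\mathcal Z$ into $\{f>\gamma\}$. Along them, the original quasi-norm grows by at most some factor $\Gamma$. From then on, use $B=Y$. By (7), $f$ stays above $\gamma$, so the quasi-norm increases without bound. Stop when it equals $\beta$. ∎

**Lemma D.4.** *If $r\le\operatorname{Rank}A_0\le k$, then $A^*\in\mathcal R(A_0)$.*

*Proof.* Let $\bar A$ be a point of $\mathcal R(A_0)$ closest to $A^*$, and suppose that $Y=A^*-\bar A\ne0$.

No batch can decrease the distance to $A^*$, so $\langle Y,V_S(\bar A)\rangle\le0$ for all $S$. By Lemma D.2, $K_{\bar A}(Y)$ lies in $\mathcal C_{\bar A}$. Hence $\langle Y,K_{\bar A}(Y)\rangle\le0$, that is, $Y\in T_{\bar A}^\perp$. The ranks of $\bar A$ and $Y$ then add up to $r$, so $j:=\operatorname{Rank}\bar A<r$.

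Identify $T_{\bar A}^\perp$ with the space of $(d_{out}-j)\times(d-j)$ matrices, and apply Lemma D.3 there with $m=k-j$. Put $\beta=\min(\gamma,\|Y\|/8)$.

Switched flows preserve the rank, so $\bar A$ is a limit of points $A\in\mathcal R(A_0)$ with $\operatorname{Rank}A=\operatorname{Rank}A_0>j$. Below, $o(1)$ refers to this limit. Write
$$A=H+Q_1Z_0Q_2^T .$$
Here $H=\bar A+o(1)$ is the best rank $j$ approximation of $A$. The orthogonal matrices $Q_1,Q_2=\mathrm{Id}+o(1)$ carry the column and row spaces of $\bar A$ to those of $H$. The matrix $Z_0\in T_{\bar A}^\perp$ is nonzero, has rank at most $m$, and is $o(1)$.

Let $Z(\tau)$ and $B(\tau)$ be the solution and the control given by Lemma D.3. The two summands of $A(\tau)=H+Q_1Z(\tau)Q_2^T$ have orthogonal row and column spaces. The formula for $K_A$ therefore gives
$$\dot A=K_A(Q_1BQ_2^T).$$

Along this path $E=Y-Z+o(1)$, and $\|Z\|\le\|Z\|_p\le\|Y\|/8$. So $E$ is within $\|Y\|/4$ of $Y$, and $Q_1BQ_2^T$ is within $\|Y\|/3$ of $Y$. The angle between them is at most $\arcsin\frac14+\arcsin\frac13<\frac\pi4$.

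By Lemmas D.2 and B.1(ii), applied on each interval where $B$ is constant, the endpoint lies in $\mathcal R(A_0)$. At the endpoint,
$$\|E\|^2\le\|Y\|^2-2\gamma\beta+\beta^2+o(1)\le\|Y\|^2-\gamma\beta+o(1).$$
This contradicts the choice of $\bar A$. ∎

We now return to $\lambda>0$.

**Lemma D.5.** *Let $\mathcal K$ be a compact set of matrices whose ranks lie in $[r,k]$. For all small $\lambda$, a point of $\Lambda^*$ is reachable from every point of $\mathcal K$.*

*Proof.* By Lemma D.4 and compactness, when $\lambda=0$ finitely many signals suffice to bring every point of $\mathcal K$ to within $\rho/2$ of $A^*$. For small $\lambda$, the same signals bring it to within $\rho$, without changing its rank. Apply Lemma D.1(ii). ∎

### D.4 The Two Outcomes

Start from any point of $\Omega$. By Section C, we can reach a matrix $A_1$ of rank at most $k$. Let $A$ minimize $F$ over $\mathcal R(A_1)$, and let $j=\operatorname{Rank}A$. If $j<r$, we have reached the trap $\Omega_{r-1}$. Suppose that $j\ge r$. We show that $A$ lies in a compact set, independent of $\lambda$ and $\theta_0$, to which Lemma D.5 applies.

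**$A$ is a local minimum.** It is critical, so $E\ne0$ and $V_S(A)=K_A(G_S-G)$. These vectors average to zero over all batches, so $\mathcal C_A$ is a linear subspace. If it were a proper subspace of $T_A$, there would be a nonzero $M\in T_A$ with $\langle M,G_S\rangle$ independent of $S$. Exchanging one index at a time would then show that all the products $\langle X_i,M\rangle\langle X_i,E\rangle$ are equal, contradicting (H3). So $\mathcal C_A=T_A$, and Lemma B.1(iii) gives the claim.

**$A$ is bounded.** We have $\langle G,A\rangle=\lambda\|A\|_p^p\ge0$. Together with Cauchy–Schwarz and (H1), this gives $\|A\|\le\sqrt3\|A^*\|$.

**$s_r(A)$ is bounded below.** The second-order condition along $u_jv_j^T$, with (H1), gives $\lambda(1-p)s_j^{p-2}\le\frac32$. Hence
$$\|\lambda D_A\|_{op}=u_j^TGv_j=\lambda s_j^{p-1}\le\tfrac92s_j .$$

Next, rotate $u_j$ and $v_j$ by an angle $\phi$ towards unit vectors $u'$ and $v'$ orthogonal to the column and row spaces of $A$. The penalty does not change, and $A$ changes by
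$$s_j\phi\,(u'v_j^T+u_jv'^T)+s_j\phi^2(u'v'^T-u_jv_j^T)+O(\phi^3).$$
The second-order condition and (H1) give $u'^TGv'\le u_j^TGv_j+\frac32s_j\le6s_j$. By (1), $G$ is the sum of $\lambda D_A$ and an element of $T_A^\perp$. We have bounded both parts, so $\|G\|_{op}\le6s_j\le6s_r(A)$. Therefore
$$\tfrac12\|E\|^2\le\langle G,E\rangle\le6s_r(A)\sqrt{2k}\,\|E\| .$$
Since $s_r(A^*)\le s_r(A)+\|E\|$, we conclude that $s_r(A)\ge s_r(A^*)/(1+12\sqrt{2k})$.

By Lemma D.5, for $\lambda\le\lambda_0$ a point of $\Lambda^*$ is reachable from $A$. So from every point of $\Omega$, one of the traps $\Lambda^*$ and $\Omega_{r-1}$ can be reached. By Lemma B.3(i), SGD is almost surely captured by one of them. These are the two outcomes of the theorem.

### D.5 Recovery has Positive Probability

Let $\mathcal L_0(\theta)=C(A_\theta)$, and suppose that its gradient flow from $\theta_0$ converges to a zero $\theta_\infty$. We first show that the regularized flow reaches a loss of $O(\lambda)$.

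By the Łojasiewicz gradient inequality, on a ball of some radius $\varrho$ around $\theta_\infty$ we have $\|\nabla\mathcal L_0\|\ge a\mathcal L_0^\nu$, with $a>0$ and $0<\nu<1$. Fix a time $\tau_0$ at which the unregularized flow satisfies
$$\|\theta-\theta_\infty\|<\frac\varrho2,\qquad\frac{3\mathcal L_0^{1-\nu}}{a(1-\nu)}<\frac\varrho2 .$$
For small $\lambda$, the regularized flow satisfies the same two inequalities at time $\tau_0$.

As long as it stays in the ball with $\mathcal L_0\ge\lambda$, we have $\|\nabla\mathcal L_0\|\ge a\lambda^\nu\ge2\lambda\|\theta\|$. Hence
$$-\tfrac d{d\tau}\mathcal L_0\ge\tfrac12\|\nabla\mathcal L_0\|^2\ge\tfrac a3\mathcal L_0^\nu\|\dot\theta\| .$$
Integrating shows that this part of the path has length less than $\varrho/2$. The flow therefore reaches $\mathcal L_0\le\lambda$ inside the ball, and at that point $\mathcal L=O(\lambda)$.

Any limit point $\bar\theta$ of the regularized flow thus has $F(A_{\bar\theta})=O(\lambda)$. Let $S=\{1,\dots,b\}$, and let $A$ minimize $F_S$ over $\mathcal R(A_{\bar\theta})$. By Section C, $A$ has rank at most $k$. Since $F_S\le\frac NbF$, we have $F_S(A)=O(\lambda)$, and so
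$$\|A\|_p=O(1),\qquad C_S(A)=O(\lambda).$$

By (H4) and compactness, $s_r(A)$ is bounded below as $\lambda\to0$. Lemma D.5 now shows that $\Lambda^*$ meets $\mathcal R(A_{\bar\theta})$ for all small $\lambda$. By Lemma B.3(ii), SGD is captured by $\Lambda^*$ with positive probability. ∎

## E Proof of Proposition 3.6

Let $S=\{1,\dots,b\}$. Since $b+1\le n_r$, the vectors $D_H,P_HX_1,\dots,P_HX_b$ are almost surely linearly independent at $H=A^*$. They remain so for all $H\in\mathcal M_r$ near $A^*$.

Suppose that $A$ is a critical point of $F_S$ near $A^*$, of any rank and for any $\lambda>0$. Let $H$ be its best rank $r$ approximation. Then (1) gives $P_HG_S=\lambda D_H$, which contradicts this independence. So there is $\rho>0$, independent of $\lambda$, such that $F_S$ has no critical point within $3\rho$ of $A^*$.

The flow of the batch $S$ is bounded, and its limit points are critical. From every point of $\Omega$, it therefore visits a point at distance more than $2\rho$ from $A^*$. By compactness, it does so within a uniform time $T$.

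By Lemma B.2, for small $\eta$, every late run of $\lceil T/\eta\rceil$ consecutive draws of $S$ contains an iterate at distance more than $\rho$ from $A^*$. Almost surely there are infinitely many such runs. ∎
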